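# A family of multi-point iterative methods for nonlinear systems with power-type singularities at the root

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems $F(x)=0$ whose generalized Jacobians have bounded inverses near the root. We assume that, on some open cone at the root, $F$ and its Jacobian have expansions in smooth homogeneous terms. The terms of $F$ have degrees $1+\mu_i$, where $0=\mu_0<\mu_1<\cdots$ form a discrete additive semigroup. For every $s\ge2$ we construct a step that uses one value of $F$ and $s$ Jacobians and has order $1+\mu_{2s-1}$ on closed subcones. No deterministic step using $F(x)$, the Jacobian at $x$ and $s-1$ further Jacobians has a higher worst-case order. For semismooth $F$, a steered iteration of the same cost attains this order from every sufficiently close starting point. In particular, one algorithm that does not know the exponents has R-order at least $1+(2s-1)/q$ at every BD-regular root of every locally Lipschitz subanalytic map, where $q$ is a Puiseux denominator of the map at the root. Newton's method can have order only $1+1/q$ there.

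*MSC:* 65H10; 49J52

*Keywords:* Nonlinear system; Multi-point method; Order of convergence; Jarratt's method; Subanalytic map; Müntz quadrature

## 1. Introduction

Let $V\subset\mathbb R^n$ be open and let $\alpha$ be a zero of $F:V\to\mathbb R^n$. Multi-point iterations $x^{(k+1)}=\varphi(x^{(k)})$ approximate $\alpha$ with high order while using first derivatives only. Nedzhibov [1] studied the family

$$\varphi(x)=x-\Big(I+\frac1{2\beta}\Big(I-\frac\lambda\beta G(x)\Big)^{-1}G(x)\Big)h(x),\tag{1}$$

where $h(x)=F'(x)^{-1}F(x)$, $G(x)=I-F'(x)^{-1}F'(x-\beta h(x))$ and $\beta\ne0$. His main result reads as follows.

**Theorem 1** ([1, Theorem 4]). *If $F$ is $C^4$ and $F'(\alpha)$ is invertible, then (1) converges locally to $\alpha$, with order*

(i) *3, if $(\lambda,\beta)\ne(1,\frac23)$;*

(ii) *4, if $(\lambda,\beta)=(1,\frac23)$.*

Case (ii) is Jarratt's method [2,3]. For smooth scalar equations, Brent [4] obtained order $2s$ from one function value and $s$ derivative values. For smooth problems, three evaluations without memory cannot give an order above four. This follows from the Kung–Traub conjecture, proved by Colbrook [5]; see [6] for systems.

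These constructions rest on Taylor's formula at the root. That formula is unavailable at degenerate solutions of complementarity problems, and for equations with terms such as $\max(0,g(x))^{3/2}$ when $g(\alpha)=0$. The loss can be severe. On $t+t|t|^{1/2}=0$, Jarratt's method has order $3/2$, the same as Newton's method.

The standard method for such equations is the generalized Newton method. At regular roots it converges superlinearly for semismooth maps and quadratically for strongly semismooth maps [7,8]. Bolte, Daniilidis and Lewis [9] proved that it has some order greater than one for locally Lipschitz subanalytic maps. Higher-order models for nonsmooth minimization appear in [10], but they use higher derivatives.

We extend Theorem 1(ii) to roots at which $F$ has an expansion with real exponents, possibly valid only on a narrow cone, and to any number of Jacobians (Theorem 5). The resulting order is optimal in a worst-case sense (Theorem 6). The hypotheses hold at every BD-regular root of a locally Lipschitz subanalytic map (Theorem 7). For half-integer exponents, for instance, the optimal two-Jacobian step is the member $(\lambda,\beta)=(\frac54,\frac34)$ of (1). Its order is $5/2$, which exceeds the order $9/4$ of two Newton steps.

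Several ingredients are borrowed. The use of Gauss-type nodes, each placed with the help of the preceding evaluations, is due to Brent [4]. Gaussian rules for non-polynomial systems come from the Markov–Krein theory [11,12]. Our steering is related in spirit to perturbation into general position [13], and it searches through its parameters by standard dovetailing.

## 2. The main results

An *exponent set* is a set $\Gamma=\{0=\mu_0<\mu_1<\cdots\}$ that is closed under addition and has $\mu_i\to\infty$. Examples are $\mathbb N=\{0,1,2,\dots\}$, $\mathbb N/q$, and $\mathbb N+a\mathbb N$ for real $a>0$. Put

$$W_j=\operatorname{span}\{\tau^{\mu_0},\dots,\tau^{\mu_{j-1}}\}.$$

We need two classical facts [11, Chapters I and II]. The first is Descartes' rule for real exponents. The second is the upper principal representation of Lebesgue measure for the Chebyshev system $W_{2s-1}$ on $[0,1]$.

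**Lemma 2.** (a) *A nonzero element of $W_j$ has at most $j-1$ zeros in $(0,\infty)$, counted with multiplicity. In particular, interpolation from $W_j$ at $j$ distinct positive points is uniquely solvable.*

(b) *There is a quadrature rule for $\int_0^1$ with nodes $1=\tau_0>\tau_1>\dots>\tau_{s-1}>0$ that is exact on $W_{2s-1}$.*

We call the nodes in (b) the *Radau nodes* of $\Gamma$.

**The iteration function.** Let $J(x)$ be the matrix used as the Jacobian of $F$ at $x$, and from now on let $h(x)=J(x)^{-1}F(x)$. Fix $s\ge2$ and nodes $1=\tau_0>\dots>\tau_{s-1}>0$. For $1\le j\le s$, let $w_{ji}$ be the unique weights such that

$$\int_0^1u(\tau)\,d\tau=\sum_{i<j}w_{ji}\,u(\tau_i)\qquad(u\in W_j).\tag{2}$$

Start with $y_0=x$, and suppose that $y_0,\dots,y_{j-1}$ are known. For $z\in\mathbb R^n$, let $\gamma_{j,z}$ be the unique curve $z+\tau u(\tau)$, with the components of $u$ in $W_j$, such that $\gamma_{j,z}(\tau_i)=y_i$ for $i<j$. It joins $z$, at $\tau=0$, to $x$, at $\tau=1$. Quadrature along this curve gives an approximation to $F(z)$:

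$$Q_j(z)=F(x)-\sum_{i<j}w_{ji}\,J(y_i)\,\gamma_{j,z}'(\tau_i).$$

The map $Q_j$ is affine. For $j=1,\dots,s$, define $z_j$, and then the next node or the result, by

$$Q_j(z_j)=0,\qquad y_j=\gamma_{j,z_j}(\tau_j)\quad(j<s),\qquad \varphi(x)=z_s.\tag{3}$$

One step costs one value of $F$, $s$ Jacobians and $s$ linear systems of size $n$. For $s=2$ this is the cost of (1). We write $\varphi_\Gamma$ for (3) with the Radau nodes.

**Hypotheses.** We assume $F(\alpha)=0$ and use two conditions.

**(A)** For $x\ne\alpha$ near $\alpha$, the matrices $J(x)$ have uniformly bounded inverses, and $F(x)-J(x)(x-\alpha)=o(\|x-\alpha\|)$.

**(B$_d$)** There are a nonempty open cone $K\subset\mathbb R^n\setminus\{0\}$ and maps $P_i\in C^\infty(K,\mathbb R^n)$, positively homogeneous of degree $1+\mu_i$, such that $P=P_0+\dots+P_{d-1}$ satisfies

$$F(\alpha+e)=P(e)+O(\|e\|^{1+\mu_d}),\qquad J(\alpha+e)=P'(e)+O(\|e\|^{\mu_d})$$

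as $e\to0$ in $K$.

Condition (A) is the usual hypothesis for the semismooth Newton method. In (B$_d$) the leading term $P_0$ need not be linear. If $F$ is $C^{d+1}$, $J=F'$ and $F'(\alpha)$ is invertible, both conditions hold with $\Gamma=\mathbb N$ and $K=\mathbb R^n\setminus\{0\}$.

In the next two lemmas, $S\subset K$ is a compact set of unit vectors, $\rho=\|x-\alpha\|$ is small, and $(x-\alpha)/\rho\in S$. All $O$-terms are uniform in such $x$. Since (3) commutes with translations, we take $\alpha=0$ in both lemmas.

**Lemma 3.** *Assume (B$_d$). Let $j\le d$ and let $\gamma(\tau)=\sum_{i<j}c_i\tau^{1+\mu_i}$, where $\gamma(1)=x$ and $c_i=O(\rho^{1+\mu_i})$. Then $\gamma(\tau)\in K$ for $0<\tau\le1$, and uniformly in these $\tau$,*

$$J(\gamma(\tau))=J(x)+O(\rho^{\mu_1}).\tag{4}$$

*Moreover, there is a function $b(\tau)=\sum_{i<d}b_i\tau^{\mu_i}$ with $b_i=O(\rho^{1+\mu_i})$ such that*

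$$J(\gamma(\tau))\gamma'(\tau)=b(\tau)+O(\rho^{1+\mu_d}),\qquad F(x)=\int_0^1b(\tau)\,d\tau+O(\rho^{1+\mu_d}).\tag{5}$$

**Proof.** Put $\xi_i=(\rho\tau)^{\mu_i}$, so that $\xi_0=1$, and put $\hat c_i=c_i/\rho^{1+\mu_i}=O(1)$. Then

$$\gamma(\tau)=\rho\tau\,v,\qquad v=\sum_{i<j}\hat c_i\xi_i,\qquad \gamma'(\tau)=\rho\sum_{i<j}(1+\mu_i)\hat c_i\xi_i .$$

Since $\gamma(1)=x$, both $\hat c_0$ and $v$ equal $x/\rho+O(\rho^{\mu_1})$. They therefore lie in a fixed compact neighbourhood of $S$ contained in $K$. By homogeneity,

$$P'(\gamma(\tau))=\sum_{l<d}\xi_lP_l'(v)=P_0'(x/\rho)+O(\rho^{\mu_1}).$$

Together with (B$_d$), applied at $\gamma(\tau)$ and at $\gamma(1)=x$, this gives (4).

Now let $g=P\circ\gamma$. Then $g'(\tau)=\rho\,\Psi(\xi_1,\dots,\xi_{d-1})$, where

$$\Psi=\sum_{l<d}\xi_l\,P_l'\Big(\sum_{i<j}\hat c_i\xi_i\Big)\sum_{i<j}(1+\mu_i)\hat c_i\xi_i .$$

As a function of independent variables $\xi_1,\dots,\xi_{d-1}$, the map $\Psi$ is smooth on a fixed neighbourhood of the origin. Each of its derivatives is bounded there uniformly in $x$.

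Choose $N$ with $N\mu_1\ge\mu_d$ and expand $\Psi$ to degree $N-1$. The remainder is $O(\rho^{\mu_d})$. Because $\Gamma$ is closed under addition, each monomial in the $\xi_i$ equals $(\rho\tau)^\mu$ for some $\mu\in\Gamma$. Collecting the monomials with $\mu<\mu_d$, we get

$$g'(\tau)=b(\tau)+O(\rho^{1+\mu_d}),$$

with $b$ as stated. Finally, $\gamma'=O(\rho)$, $g(0^+)=0$ and $g(1)=P(x)$. Hence (B$_d$) gives both parts of (5). □

**Lemma 4.** *Assume (A) and (B$_d$) with $d\ge s$, and suppose that the rule (2) for $j=s$ is exact on $W_d$. Then (3) is well defined for small $\rho$, and $\varphi(x)-\alpha=O(\rho^{1+\mu_d})$.*

**Proof.** We show by induction on $j\le s$ that $\gamma_{j,0}$ satisfies the hypotheses of Lemma 3. This holds for $\gamma_{1,0}(\tau)=\tau x$. Suppose that it holds for $j$.

Write $\gamma_{j,z}=\gamma_{j,0}+\ell_jz$, where $\ell_j\in1+\tau W_j$ vanishes at $\tau_0,\dots,\tau_{j-1}$. Then

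$$Q_j(z)=Q_j(0)+M_jz,\qquad M_j=-\sum_{i<j}w_{ji}\,\ell_j'(\tau_i)J(y_i).$$

Since $\ell_j'\in W_j$, formula (2) gives $\sum_iw_{ji}\ell_j'(\tau_i)=\ell_j(1)-\ell_j(0)=-1$. Also $y_i=\gamma_{j,0}(\tau_i)$, so (4) yields

$$M_j=J(x)+O(\rho^{\mu_1}).\tag{6}$$

Thus $M_j$ has a uniformly bounded inverse, and $z_j=-M_j^{-1}Q_j(0)$. By (5),

$$Q_j(0)=\int_0^1b(\tau)\,d\tau-\sum_{i<j}w_{ji}\,b(\tau_i)+O(\rho^{1+\mu_d}).$$

If $j=s$, the rule integrates $b$ exactly. Hence $z_s=O(\rho^{1+\mu_d})$, as asserted.

If $j<s$, the rule integrates exactly the terms $b_l\tau^{\mu_l}$ with $l<j$. Hence $z_j=O(\rho^{1+\mu_j})$. We have $\gamma_{j+1,0}-\gamma_{j,0}=\tau u(\tau)$, where the components of $u$ lie in $W_{j+1}$ and

$$u(\tau_i)=0\quad(i<j),\qquad \tau_ju(\tau_j)=y_j-\gamma_{j,0}(\tau_j)=\ell_j(\tau_j)z_j .$$

The nodes are fixed, so every coefficient of $u$ is $O(\rho^{1+\mu_j})$ by Lemma 2(a). This is $O(\rho^{1+\mu_i})$ for each $i\le j$, which completes the induction. □

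The constants in Lemma 4 depend on $F$ only through the bounds for $J^{-1}$, for the remainders in (B$_d$), and for finitely many derivatives of the $P_i$ near $S$.

*Remark.* As in the inverse-free methods of [14], one factorization is enough. By (6),

$$z-J(x)^{-1}Q_j(z)=-J(x)^{-1}Q_j(0)+O(\rho^{\mu_1}\|z\|),$$

and $\mu_i+\mu_1\ge\mu_{i+1}$. For $j\ge2$ we may therefore obtain $z_j$ from $z_{j-1}$ by applying this map once if $j<s$, and $d-s+1$ times if $j=s$. The bounds on the $z_j$, and hence Lemma 4, are unchanged.

**The steered iteration.** The point $\varphi_\Gamma(x)$ need not lie in $\alpha+K$. Moreover, $K$ and $\Gamma$ may be unknown. The following procedure deals with both difficulties.

Fix $s$, a countable family $\mathcal G$ of exponent sets, and a countable dense set $\Theta$ of unit vectors. Let $(\Gamma_m,\theta_m)$, $m\ge1$, be a sequence in which every element of $\mathcal G\times\Theta$ occurs infinitely often. We call $m$ a *mode*, and let $p_m$ be the number $1+\mu_{2s-1}$ formed from $\Gamma_m$.

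Put $\eta_k=\|h(x^{(k)})\|$ and $\bar x^{(k)}=x^{(k)}-h(x^{(k)})$. A mode $m$ has two kinds of step.

- A *restart* is $x^{(k+1)}=\bar x^{(k)}+\frac14\eta_k\theta_m$.
- A *main step* is
$$x^{(k+1)}=z+\min\{m\eta_k^{p_m},\tfrac14\eta_k\}\,\theta_m .$$
Here $z=\varphi_{\Gamma_m}(x^{(k)})$ if that point is defined and lies within $\eta_k/4$ of $\bar x^{(k)}$, and $z=\bar x^{(k)}$ otherwise. The step is *successful* if $\eta_{k+1}\le2m\eta_k^{p_m}$.

To *try* a mode is to make one restart and then main steps until one is unsuccessful.

The iteration runs in rounds $r=1,2,\dots$, with prescribed limits $L_r$. In round $r$, the modes $1,\dots,r$ are tried in order of nonincreasing $p_m$. The round ends when all these trials have ended, or as soon as it contains $L_r$ successful steps. If a zero of $F$ is reached, the sequence is kept constant.

The number $\eta_{k+1}$ is needed for the next step in any case. So each step uses one value of $F$ and at most $s$ Jacobians.

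**Theorem 5.** *Let $s\ge2$. Assume (A), and assume (B$_{2s-1}$) for an exponent set $\Gamma$. Put $p=1+\mu_{2s-1}$ and $e_k=x^{(k)}-\alpha$. In each case below there are $\varepsilon,C>0$ such that, whenever $\|e_0\|<\varepsilon$, the iteration is well defined, converges to $\alpha$ and has the stated property.*

(i) *If $K=\mathbb R^n\setminus\{0\}$, the iteration $x^{(k+1)}=\varphi_\Gamma(x^{(k)})$ satisfies $\|e_{k+1}\|\le C\|e_k\|^p$ for all $k$.*

(ii) *For any $K$, the steered iteration with $\mathcal G=\{\Gamma\}$ and $L_r=\infty$ satisfies $\|e_{k+1}\|\le C\|e_k\|^p$ for all but at most $C$ values of $k$.*

(iii) *For any $K$ and any countable $\mathcal G\ni\Gamma$, the steered iteration with $L_r=2^r$ satisfies $\|e_{k+1}\|\le C\log(k+2)\|e_k\|^p$ for all but at most $C\log^2(N+2)$ of the indices $k\le N$, for every $N$. Its R-order is at least $p$, that is,*

$$\liminf_{k\to\infty}\big(-\log\|e_k\|\big)^{1/k}\ge p .$$

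**Proof.** Part (i) follows from Lemma 4 with $d=2s-1$ and $S$ the unit sphere. We turn to (ii) and (iii).

*Choice of constants.* Take a unit vector $\theta$ and $\delta\in(0,\frac18]$ such that the closed ball with centre $\theta$ and radius $2\delta$ lies in $K$. Call a vector *aligned* if it is a positive multiple of a point of this ball. Lemma 4 gives $C_0$ such that

$$\|\varphi_\Gamma(\alpha+e)-\alpha\|\le C_0\|e\|^p\quad\text{for all small aligned }e.\tag{7}$$

Choose a mode $m_*$ with

$$\Gamma_{m_*}=\Gamma,\qquad\|\theta_{m_*}-\theta\|\le\delta,\qquad\delta m_*\ge2^pC_0 .$$

By (A), $h(\alpha+e)=e+o(\|e\|)$. Write $\eta=\|h(\alpha+e)\|$. Choose $\varepsilon\le\frac12$ so small that, for $0<\|e\|<\varepsilon$, estimate (7) applies when $e$ is aligned, and

$$\|e-h(\alpha+e)\|\le\tfrac14\delta\eta,\qquad m_*\eta^{p-1}\le\tfrac14 .\tag{8}$$

In particular, $\frac{31}{32}\eta\le\|e\|\le\frac{33}{32}\eta$ and $\eta\le1$.

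*Convergence.* In every mode, both kinds of step satisfy $\|x^{(k+1)}-\bar x^{(k)}\|\le\eta_k/2$. By (8),

$$\|e_{k+1}\|\le\tfrac{17}{32}\eta_k\le\tfrac23\|e_k\|.\tag{9}$$

So the iteration is well defined and converges.

*Every main step in mode $m_*$ is successful.* After a restart in this mode, (8) gives $e_{k+1}=\frac14\eta_k(\theta_{m_*}+u)$ with $\|u\|\le\delta$. This vector is aligned.

Now consider a main step in mode $m_*$ with $e_k$ aligned. By (7) and (8),

$$\|\varphi_\Gamma(x^{(k)})-\alpha\|\le2^pC_0\eta_k^p\le\delta m_*\eta_k^p\le\eta_k/32 .$$

Since also $\|\bar x^{(k)}-\alpha\|\le\eta_k/32$, the step uses $z=\varphi_\Gamma(x^{(k)})$. It follows that

$$e_{k+1}=m_*\eta_k^p(\theta_{m_*}+u),\qquad\|u\|\le\delta .$$

Thus $e_{k+1}$ is again aligned, and $\eta_{k+1}\le\frac{32}{31}\cdot\frac98\,m_*\eta_k^p\le2m_*\eta_k^p$. The claim follows by induction.

*Part (ii).* Round $m_*$, if it is reached, never ends. Round $r$ contains at most $2r$ restarts and unsuccessful steps, so there are at most $m_*(m_*+1)$ of them in all. Every other step satisfies $\eta_{k+1}\le2m_*\eta_k^p$. Since $\eta_k$ and $\|e_k\|$ are comparable, (ii) follows.

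*Part (iii).* The rounds $r<m_*$ contain a bounded number of steps. A round $r\ge m_*$ never passes beyond mode $m_*$. It therefore contains exactly $2^r$ successful steps, all in modes with $p_m\ge p$, and at most $2r$ other steps. Its successful steps satisfy $\eta_{k+1}\le2r\eta_k^p$. Step $k$ belongs to a round $r\le m_*+1+\log_2(k+1)$, which gives the first assertion.

For the second assertion we may suppose that no $e_k$ vanishes. By (9), the numbers $a_k=-\log\|e_k\|$ are positive and increasing, and $a_k\ge k\log\frac32$. Let $1<p'<p$. For every large non-exceptional $k$,

$$a_{k+1}\ge pa_k-\log\big(C\log(k+2)\big)\ge p'a_k .$$

Hence $a_k\ge a_0\,(p')^{k-O(\log^2k)}$. Taking $k$-th roots and letting $p'\to p$ completes the proof. □

We next show that the exponent $p$ cannot be improved. Let $\mathcal F$ be the class of scalar $C^1$ functions

$$f(t)=(t-\alpha)\Big(1+\sum_{i=0}^{2s-1}\frac{a_i}{1+\mu_i}|t-\alpha|^{\mu_i}\Big),\qquad\alpha\in\mathbb R,\quad\sum_i|a_i|\le\tfrac12 .$$

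They satisfy (A) and (B$_{2s-1}$) with $J=f'$, $K=\mathbb R\setminus\{0\}$ and uniform bounds. By Lemma 4, $|\varphi_\Gamma(x)-\alpha|\le C|x-\alpha|^p$ for small $|x-\alpha|$, uniformly on $\mathcal F$.

**Theorem 6.** *Let $p=1+\mu_{2s-1}$. There is $c>0$, depending only on $\Gamma$ and $s$, with the following property. Consider any deterministic rule that computes a point from $x$, $f(x)$, $f'(x)$ and the values of $f'$ at no more than $s-1$ further points, chosen adaptively. For every $x$ and every $\rho\in(0,1]$, there is $f\in\mathcal F$ with $|x-\alpha|\le\rho$ for which the computed point is at distance at least $c\rho^p$ from $\alpha$.*

**Proof.** By equivalence of norms, there is $B\ge1$ such that $\sum|b_i|\le B\int_0^1|R|$ for all $R=\sum b_i\tau^{\mu_i}\in W_{2s}$. Put $\delta_0=2^{-p-1}/B$.

Apply the rule to $f_0(t)=t-\alpha_0$, where $\alpha_0=x-\rho$, and let $y_i$ be the further points it chooses. Take $\delta\in[\delta_0/2,\delta_0]$ such that $\alpha_1=\alpha_0+\delta\rho^p$ differs from every $y_i$. Put $r=x-\alpha_1\in[\rho/2,\rho]$.

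Choose a set $T\subset(0,\infty)\setminus\{1\}$ of $s-1$ points such that every $|y_i-\alpha_1|/r$ lies in $T\cup\{1\}$. Since $\dim W_{2s}=2s$, some nonzero $R\in W_{2s}$ has $R(1)=0$ and $R=R'=0$ on $T$. By Lemma 2(a), these are all its positive zeros, and those in $T$ are exactly double. So $R$ does not change sign on $(0,1)$. Normalize it by $\int_0^1R=1$. Its coefficients then satisfy $\sum|b_i|\le B$.

Define

$$f_1(t)=t-\alpha_1+\delta\rho^p\int_0^{(t-\alpha_1)/r}R(|\tau|)\,d\tau .$$

This function has the form required in $\mathcal F$, with root $\alpha_1$ and coefficients $a_i=\delta\rho^pb_i/r^{1+\mu_i}$. Since $r^{1+\mu_i}\ge(\rho/2)^p$, we have $\sum|a_i|\le2^p\delta B\le\frac12$. Hence $f_1\in\mathcal F$.

Furthermore, $f_1(x)=r+\delta\rho^p=f_0(x)$, and $f_1'=1=f_0'$ at $x$ and at every $y_i$. The rule therefore makes the same queries and returns the same point for $f_0$ and $f_1$. Their roots are $\delta\rho^p$ apart, so the assertion holds with $c=\delta_0/4$. □

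The bound passes to $\mathbb R^n$ through the maps $(f(x_1),x_2,\dots,x_n)$. It concerns the worst case of one step over $\mathcal F$. It does not restrict methods that reuse evaluations from earlier steps.

We now verify the hypotheses for subanalytic maps, which include all semialgebraic maps. For locally Lipschitz $F$, let $\partial_BF(x)$ be the set of limits of $F'(x_l)$ along sequences of differentiability points $x_l\to x$. A root $\alpha$ is *BD-regular* if every matrix in $\partial_BF(\alpha)$ is invertible.

**Theorem 7.** *Let $F$ be locally Lipschitz and subanalytic, let $\alpha$ be a BD-regular root, and let $J(x)\in\partial_BF(x)$. Then (A) holds, and there is an integer $q\ge1$ such that (B$_d$) holds with $\Gamma=\mathbb N/q$ for every $d$. One may take any $q$ for which, along each ray, $F(\alpha+tv)$ is a power series in $t^{1/q}$ for small $t\ge0$.*

*Consequently, the steered iteration with $\mathcal G=\{\mathbb N,\mathbb N/2,\mathbb N/3,\dots\}$ and $L_r=2^r$, whose parameters do not depend on $F$, converges locally with R-order at least $1+(2s-1)/q$.*

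**Proof.** The map $\partial_BF$ is locally bounded and has closed graph, so $J(x)^{-1}$ exists and is bounded near $\alpha$. Locally Lipschitz subanalytic maps are semismooth [9]; in particular, $F(\alpha+e)-J(\alpha+e)e=o(\|e\|)$. This proves (A).

We use the Puiseux theorem with parameters ([15]; see also [16, Section 1.8]). It states the following for a continuous globally subanalytic function $f(v,t)$ on $U\times[0,t_0)$, with $U$ an open ball. There are an integer $q\ge1$ and a finite partition of $U$ into manifolds such that, for each part $Z$, the function $f(v,u^q)$ extends analytically to a neighbourhood of $Z\times\{0\}$ in $Z\times\mathbb R$.

Apply this to the components of $F(\alpha+tv)$, and take a common multiple $q$ of the resulting integers. The open parts of each partition have dense union. Hence there is an open ball $U_0$, whose closure omits $0$, such that

$$F(\alpha+u^qv)=\sum_{l\ge0}A_l(v)u^l\qquad(u\ge0\text{ small}),\tag{10}$$

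where the right side is analytic near $\overline U_0\times\{0\}$. Since $F(\alpha+e)=O(\|e\|)$, we have $A_l=0$ for $l<q$.

Uniqueness of the expansion along a ray gives $A_l(cv)=c^{l/q}A_l(v)$ whenever $c>0$ and $v,cv\in U_0$. Therefore $P_i=A_{q+i}$ extends to a smooth map, homogeneous of degree $1+i/q$, on the cone $K$ generated by $U_0$.

Every $e\in K$ has the form $tv$ with $v\in U_0$ and $t$ comparable to $\|e\|$. For small $t>0$, formula (10) shows that $F$ is analytic near $\alpha+tv$, so $J=F'$ there. Truncating (10) and its derivative in $v$ gives

$$F(\alpha+tv)=\sum_{i<d}t^{1+i/q}P_i(v)+O(t^{1+d/q}),\qquad J(\alpha+tv)=\sum_{i<d}t^{i/q}P_i'(v)+O(t^{d/q}).$$

This is (B$_d$).

If only powers of $t^{1/q_0}$ occur along rays, take $q$ above to be a multiple of $q_0$. All other coefficients in (10) then vanish, so (B$_d$) holds for $\mathbb N/q_0$. The last assertion is Theorem 5(iii). □

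### 2.1. Particular cases of the family (3)

Let $s=2$, and write $\tau_1=\sigma=1-\beta$ and $a=\mu_1$. Then $z_1=x-h(x)$ and $y_1=x-\beta h(x)$. Put $G=I-J(x)^{-1}J(y_1)$.

The curve $\gamma_{2,z_1}$ is the segment $z_1+\tau h(x)$. Hence $Q_2(z_1)=\omega J(x)Gh(x)$ and $M_2=J(x)(I-\kappa G)$, where $\omega=w_{21}$ and $\kappa=-\omega\ell_2'(\sigma)$. Computing these two constants, we find that (3) becomes

$$\varphi(x)=x-\big(I+\omega(I-\kappa G)^{-1}G\big)h(x),\tag{11}$$

$$\omega=\frac{a}{(1+a)(1-\sigma^a)},\qquad\kappa=\frac\omega\sigma\Big(1-\frac{a\beta\sigma^a}{1-\sigma^a}\Big).$$

Under (A) and (B$_2$), Lemma 4 gives order $1+\mu_2$ on closed subcones of $K$, for every $\beta\in(0,1)$. This remains true for any other constant $\kappa$. Indeed, $G=O(\rho^a)$ by (4), so changing $\kappa$ changes (11) by $O(\rho^{1+2a})$, and $2a\ge\mu_2$.

Under (B$_3$), the Radau node and the displayed $\kappa$ give order $1+\mu_3$. For $\Gamma=a\mathbb N$, exactness on $1,\tau^a,\tau^{2a}$ yields

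$$\sigma=(1+2a)^{-1/a},\qquad\omega=\frac{1+2a}{2+2a},\qquad\kappa=\omega\,\frac{1+\sigma}{2\sigma},\qquad p=1+3a.\tag{12}$$

Three values of $a$ deserve mention.

- For $a=1$, formula (11) is (1) with $\lambda=\kappa\beta$, and (12) is Jarratt's method. We recover Theorem 1(ii), and Theorem 1(i) for $0<\beta<1$.
- For $a=\frac12$, formula (12) gives the member $(\lambda,\beta)=(\frac54,\frac34)$ of (1), of order $\frac52$. By Theorem 7, its steered version applies at BD-regular roots of systems formed by adding terms $\max(0,g(x))^{3/2}$, with $g$ analytic, to an analytic map.
- For $a=2$, formula (12) gives $\sigma=1/\sqrt5$, $\omega=\frac56$ and $\kappa=\frac5{12}(1+\sqrt5)$. The order is $7$ at simple roots of $C^7$ maps with $F(\alpha-e)=-F(\alpha+e)$.

## 3. Examples

The following examples are worked out analytically.

**Example 1.** Let $f_a(t)=t+t|t|^a$ with $a>0$. Newton's method maps $t$ to $a\,t|t|^a+o(|t|^{1+a})$. For the family (1), direct expansion gives

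$$\varphi(t)=\Big(a-\frac{(1+a)(1-|1-\beta|^a)}{2\beta}\Big)t|t|^a+o(|t|^{1+a}).\tag{13}$$

For $\beta=\frac23$, the coefficient is nonzero at $a=\frac12$ and at $a=\frac13$. Table 1 compares the resulting orders.

**Table 1.** Orders for $f_a$. The first three rows are exact. The last two are guaranteed by Theorem 5(i) with $\Gamma=a\mathbb N$.

| Method | Values of $f$ | Values of $f'$ | $a=1/2$ | $a=1/3$ |
|---|---|---|---|---|
| Newton | 1 | 1 | 3/2 | 4/3 |
| Jarratt | 1 | 2 | 3/2 | 4/3 |
| Two Newton steps | 2 | 2 | 9/4 | 16/9 |
| $\varphi_\Gamma$, $s=2$ | 1 | 2 | 5/2 | 2 |
| $\varphi_\Gamma$, $s=3$ | 1 | 3 | 7/2 | 8/3 |

In general the optimal order cannot be reached within (1). If the coefficient in (13) vanished for both $a=\frac13$ and $a=\frac23$, we would have $|1-\beta|=\frac{27}{125}$ and $\frac1{2\beta}=\frac58$, which is impossible. So each member of (1) has order at most $\frac53$ on $f_{1/3}$ or on $f_{2/3}$. At the same cost, (12) with $a=\frac13$ has order at least $2$ on both.

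**Example 2.** Steering cannot simply be omitted from Theorem 5(ii). Let $g(u,v)=v-3u^2$ and

$$F(u,v)=(u,v)+\max(0,g(u,v))\,\big(1,\;3(u^2-v)\big).$$

The origin is a BD-regular root, and Theorem 7 applies with $q=1$.

Take $x=(u,\nu u^2)$ with $|\nu-\frac43|\le\frac1{20}$ and small $u\ne0$. Then $g(x)<0$, so $h(x)=x$. Jarratt's node $y=x/3$ has $g(y)>0$. Writing $D=g\cdot(1,3(u^2-v))$, we obtain

$$\varphi(x)=\tfrac34\big(I+\tfrac32D'(y)\big)^{-1}D'(y)x=\tfrac34\Big((\nu-2)u^2+O(u^3),\ \big(-2\nu^2+4\nu-\tfrac43\big)u^4+O(u^5)\Big).$$

The new point has the form $(\tilde u,\tilde\nu\tilde u^2)$, where

$$\tilde\nu=\frac43-\frac{4(\nu-4/3)^2}{(\nu-2)^2}+O(u).$$

The middle term is less than $0.03$ in absolute value, so the region is invariant for small $u$. Jarratt's method therefore has order exactly $2$ from an open set of starting points with the root in its closure. Its steered version has order $4$ from all sufficiently close starting points.

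## 4. Conclusion

Under (A) and (B$_{2s-1}$), one value of $F$ and $s$ Jacobians per step give order $1+\mu_{2s-1}$, with steering when the expansion holds only on a proper cone. This order is optimal in the one-step, worst-case sense of Theorem 6. The fourth order of Jarratt's method is the case $\Gamma=\mathbb N$, $s=2$. At BD-regular roots of locally Lipschitz subanalytic maps the hypotheses hold automatically, and R-order at least $1+(2s-1)/q$ is reached without knowledge of the cone or of the Puiseux denominator $q$. The results are asymptotic. We have not tuned the steering rule or tested it in floating-point arithmetic.
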